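\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\size}{\mathrm{Size}}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Phase Diagram of Condensate Size for Two-layer Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Condensation in a network of width $m$ is usually detected by a ratio of norms, which does not say how many neurons take part. We count them when the output weights start larger than the input weights and growth is driven by the quadratic term of the activation. This covers $x\tanh x$, and also SiLU, softplus and GELU when the linear part of the labels is fitted lazily. The phase diagram of Chen et al.~\cite{chen} then splits into three regimes, in which the condensate consists of $m^{\kappa+o(1)}$ neurons with an explicit $0<\kappa<1$, of a bounded random number of neurons, or of one neuron. The first and third regimes meet along a parabola, across which the exponent jumps. For orthonormal inputs, positive labels and even activations, we follow training to infinite time. The three regimes then learn a deterministic quadratic form, a random quadratic form and a single ridge function, respectively.
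\end{abstract}

\section{Introduction}

Under small initialization, the input weights of a neural network tend to gather along a few orientations. Chen, Li, Luo, Zhou and Xu~\cite{chen} located this phenomenon, called condensation, in a phase diagram for two-layer networks with smooth activations. Their coordinates are defined by $\nu\eps=m^{-\gamma}$ and $\nu/\eps=m^{-\gamma'}$, where $\nu$ and $\eps$ are the initial scales of the output and input weights. Their criterion is that almost all of the norm of the input layer points in one direction.

That criterion is met if every neuron aligns, and it is also met if one neuron outgrows the rest. We ask which of these happens: \emph{how many neurons does the condensate contain?} In the mechanism of~\cite{chen}, the linear term of the activation makes all neurons grow at a common rate. The quadratic term acts differently, since the growth rate of a neuron is proportional to its own output weight. When $\gamma'<0$, the output weights stay near their random initial values for a long time, and the tail of their distribution decides which neurons matter. The relevant exponent is $\chi=(3\gamma-\gamma')/2$, for which $\nu\eps^2=m^{-\chi}$.

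\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=4.4cm,y=2.6cm]
\draw[->] (0,0)--(2.1,0) node[right]{$\gamma$};
\draw[->] (0,-2)--(0,0.2) node[above]{$\gamma'$};
\draw[dashed] (0.667,0)--(0,-2);
\draw[very thick,domain=-1:0,variable=\u] plot ({(2+\u+2*\u*\u)/3},{\u});
\draw[very thick] (0.667,-2)--(1,-1)--(2,-2);
\fill (1,-1) circle (2pt);
\node[right] at (1.01,-0.97){\small $(1,-1)$};
\node[above] at (0.667,0){$2/3$};
\node at (0.22,-0.45){\small $\chi<1$};
\node[align=center] at (0.53,-1.4){sparse\\ $m^{2-\chi}$};
\node[align=center] at (1.2,-1.72){frozen\\ $O(1)$};
\node[align=center] at (1.55,-0.55){solitary\\ $1$};
\end{tikzpicture}
\caption{Number of neurons in the condensate.}\label{fig}
\end{figure}

Our first contribution is the phase diagram in Figure~\ref{fig}, proved for any fixed data set with a spectral gap. In the \emph{sparse} regime, $m^{2-\chi+o(1)}$ neurons carry the condensate. In the \emph{frozen} regime, a bounded random number of neurons carry any fixed fraction of it. In both regimes the condensate moves like one quadratic neuron, and we identify the resulting loss curve. In the \emph{solitary} regime, one neuron takes everything. The sparse and solitary regimes meet along the parabola
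\[
3\gamma=2+\gamma'+2\gamma'^2,\qquad -1<\gamma'<0,
\]
where the count jumps from $m^{1-\gamma'^2}$ to $1$. All boundaries in~\cite{luo,chen} are straight, because they compare powers of $m$. This one comes from the Gaussian rate function.

Our second contribution shows that the regimes can differ in what is finally learned. For orthonormal inputs we prove convergence to zero risk and find the limit law of the trained predictor in each regime. In this setting the infinitely wide network forgets its random seed in the sparse regime, and in neither of the other two.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes the model. The theorems are in Section~\ref{sec:main}, their mechanism is explained in Section~\ref{sec:tech}, and Section~\ref{sec:concl} lists what remains open. The appendices contain the proofs.

\section{Related Works}\label{sec:related}

The coordinates $(\gamma,\gamma')$ were introduced for ReLU networks by Luo et al.~\cite{luo}. Zhou et al.~\cite{zhou} related the number of condensed orientations to the multiplicity of the activation, that is, its order of vanishing at zero. The theorems of~\cite{chen} concern multiplicity one, and $x\tanh x$ appears there only as an example of multiplicity two. Chen, Luo and Wang~\cite{multi} followed balanced tanh-like networks up to their second loss plateau. These works study orientations, norms and time scales.

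Several ingredients of our picture are known for quadratic models. A small initialization first undergoes a power iteration~\cite{stoger}, and in the limit of vanishing initialization at fixed size, the flow leaves the origin along a rank-one trajectory~\cite{glrl}. Our curve $\omega$ is that trajectory. Commuting measurements can be solved by exponentiating the integrated residual~\cite{gunasekar,woodworth}, a device we use in Appendix~\ref{app:end}. The effect of imbalance between the layers is studied in~\cite{rich}. The selection of a winning neuron by its initial condition appears in~\cite{agf,ren}, and extreme-value statistics are used to predict specialization times in~\cite{meso}.

Two recent works find that a small set of neurons separates from the rest. Gerbelot and Mourrat~\cite{gm} study a mean-field single-index model with bounded initial output weights. They derive an effective flow for the onset of the quadratic component, and their simulations show a small fraction of neurons growing. Baglioni et al.~\cite{twofluid} use statistical physics and sampling to exhibit finitely many condensed units in a Bayesian posterior. We know of no earlier work that obtains the exponent $2-\chi$, the curved boundary, or the limit laws in Theorem~\ref{thm:end}.

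The static theory of sums of exponentials of Gaussians is that of Derrida's random energy model~\cite{derrida,ruelle,bkl}. Its freezing transition and Poisson--Dirichlet weights are classical, and we claim no novelty for Lemma~\ref{lem:rem}. Our task is to show that training realizes this model, and to find the temperature that training selects.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

We write $|\cdot|$ for Euclidean and operator norms. Scalar functions, including squares, act on vectors entrywise. All limits are taken as $m\to\infty$, with the data, the activation and the exponents fixed. The abbreviation w.h.p.\ means with probability tending to one. We set
\[
L:=\sqrt{2\log m}.
\]
Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$. For $\beta>1$, the sum $\sum_k\Gamma_k^{-\beta}$ is a positive stable variable of index $1/\beta$. The law of $(\Gamma_k^{-\beta}/\sum_l\Gamma_l^{-\beta})_{k\ge1}$ is the Poisson--Dirichlet law $\mathrm{PD}(1/\beta,0)$~\cite{py}.

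\subsection{Problem Setup}

The data are $(x_i,y_i)\in\R^d\times\R$ for $1\le i\le n$, and $X$ is the matrix with rows $x_i^\T$. As in~\cite{chen}, both layers are trained by gradient flow:
\[
f_\theta(x)=\sum_{k=1}^m a_k\sigma(w_k^\T x),\qquad
R_S(\theta)=\frac1{2n}\sum_{i=1}^n(f_\theta(x_i)-y_i)^2,\qquad
\frac{d\theta}{dt}=-\nabla R_S(\theta).
\]
The flow exists for all time, since $|\theta(t)-\theta(0)|^2\le tR_S(\theta(0))$. The initial weights are independent, with
\[
a_k(0)\sim\mathcal N(0,\nu^2),\quad w_k(0)\sim\mathcal N(0,\eps^2\Id),\qquad \nu=m^{-\gamma_1},\quad \eps=m^{-\gamma_2}.
\]
Thus $\gamma=\gamma_1+\gamma_2$, $\gamma'=\gamma_1-\gamma_2$ and $\chi=\gamma_1+2\gamma_2$. Throughout the paper,
\begin{equation}\label{eq:region}
\gamma'<0,\qquad \chi>1 .
\end{equation}
This region contains the $a$-lag area $\{\gamma>1,\gamma'<0\}$ of~\cite{chen}. We write $\theta_w=(w_k)_{k\le m}$ and $\mathrm{RD}(\theta_w(t))=|\theta_w(t)-\theta_w(0)|/|\theta_w(0)|$.

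\begin{definition}[Condensate size]
The share of neuron $k$ is
\[
\pi_k:=\frac{|a_k||w_k|^2}{\sum_l|a_l||w_l|^2}.
\]
For $\vartheta\in(0,1)$, $\size_\vartheta$ is the least number of neurons whose shares add up to at least $\vartheta$.
\end{definition}

The share of a neuron is proportional to the norm of the Hessian of its output at $x=0$. In Theorem~\ref{thm:coll} it also agrees asymptotically with its share of $|\theta_w|^2$.

\section{Main Results}\label{sec:main}

\subsection{Activation function and data}

\begin{assumption}\label{as:act}
The activation satisfies $\sigma\in C^3(\R)$, $\sigma(0)=0$ and $\sigma''(0)\ne0$. Moreover, one of the following holds:
\[
\text{\rm(A)}\quad\sigma'(0)=0;\qquad\qquad\text{\rm(B)}\quad\sigma'(0)\neq0\ \text{ and }\ \gamma<1 .
\]
\end{assumption}

Case (A) includes $x\tanh x$ and $x^2$. Case (B) includes SiLU, GELU and centered softplus. Let $P=0$ in case (A), and let $P$ be the orthogonal projection onto the range of $X$ in case (B). Define
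\[
\bar y:=(\Id-P)y,\qquad \bar R:=\frac{|\bar y|^2}{2n},\qquad
\cQ(r):=\frac{\sigma''(0)}n\sum_{i=1}^n r_ix_ix_i^\T,\qquad Q:=\cQ(\bar y).
\]
So $\bar R$ is the risk of the zero function in case (A), and of the best linear function in case (B). The time at which the loss leaves this plateau is
\[
T_\delta:=\inf\{t\ge0: R_S(\theta(t))\le\bar R-\delta\}.
\]

\begin{assumption}[Spectral gap]\label{as:gap}
The matrix $Q$ has a simple eigenvalue $\lambda>0$, with unit eigenvector $v$, and all its other eigenvalues have modulus at most some $\lambda'\in(0,\lambda)$.
\end{assumption}

A negative dominant eigenvalue is handled by the symmetry $(y,a)\mapsto(-y,-a)$. We shall compare the network with one quadratic neuron, whose risk is
\[
\cR(\omega):=\frac1{2n}\Big|(\Id-P)\Big(y-\frac{\sigma''(0)}2(X\omega)^2\Big)\Big|^2,\qquad\omega\in\R^d .
\]
By Lemma~\ref{lem:omega}, there is a unique curve $\omega:\R\to\R^d$ with
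\begin{equation}\label{eq:omega}
\frac{d\omega}{ds}=-\nabla\cR(\omega),\qquad \lim_{s\to-\infty}e^{-\lambda s}\omega(s)=v .
\end{equation}

\subsection{Regime Characterization at the End of the Plateau}

Define the function $F$, and the inverse temperature $\beta>0$, by
\[
F(b):=\begin{cases}1+b^2,&0\le b\le1,\\ 2b,&b\ge1,\end{cases}\qquad\qquad F(\beta)=\chi .
\]
The three regimes are the following subsets of \eqref{eq:region}. Each of them meets $\{\gamma<1\}$, so each occurs in both cases (A) and (B).
\begin{center}
\begin{tabular}{|l|l|l|}\hline
Regime & Definition & Equivalent form\\\hline
sparse & $1<\chi<\min\{2,1+\gamma'^2\}$ & $\beta<\min\{1,-\gamma'\}$\\
frozen & $2<\chi\le-2\gamma'$ & $1<\beta\le-\gamma'$\\
solitary & $\chi>F(-\gamma')$ & $\beta>-\gamma'$\\\hline
\end{tabular}
\end{center}
We put $\ell:=\beta L$ in the sparse regime and $\ell:=L$ in the other two.

\begin{theorem}[Sparse and frozen regimes]\label{thm:coll}
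Let Assumptions~\ref{as:act} and~\ref{as:gap} hold, in the sparse or the frozen regime. There are deterministic times $t_m\sim\beta L/(2\lambda\nu)$, random variables $Z_m>0$ and random unit vectors $q\in\R^m$ with the following property. Put $t=t_m+s/(\nu\ell)$ and $\hat s=s+(\log Z_m)/(2\lambda)$. Then, in probability and uniformly for $s$ in compact sets,
\begin{equation}\label{eq:main}
\sum_k\big|\sqrt{\nu\ell}\,w_k(t)-q_k\,\omega(\hat s)\big|^2+\sum_k|\pi_k(t)-q_k^2|+\big|R_S(\theta(t))-\cR(\omega(\hat s))\big|\longrightarrow0 .
\end{equation}
At each such time, and at $T_\delta$ for each $0<\delta<\bar R-\inf_s\cR(\omega(s))$, the following hold.
\begin{itemize}
\item[\rm(i)] In the sparse regime, $Z_m\to1$ and $\log\size_\vartheta/\log m\to2-\chi$ in probability, for every $\vartheta\in(0,1)$.
\item[\rm(ii)] In the frozen regime, $Z_m$ converges in law to a positive stable variable of index $2/\chi$. The ranked shares converge in law, in $\ell^1$, to $\mathrm{PD}(2/\chi,0)$. In particular $\size_\vartheta$ is tight.
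\end{itemize}
\end{theorem}

By \eqref{eq:main}, almost all of the norm of $\theta_w$ points along $\pm\omega(\hat s)$, and $\mathrm{RD}(\theta_w(t))=m^{(\chi-1)/2+o(1)}$. Both regimes are therefore condensed in the sense of~\cite{chen}, whose two indicators do not detect the boundary between them.

\begin{theorem}[Solitary regime]\label{thm:sol}
Let Assumptions~\ref{as:act} and~\ref{as:gap} hold, in the solitary regime. For every sufficiently small fixed $\delta>0$, in probability,
\[
\frac{2\lambda\nu T_\delta}{L}\to-\gamma',\qquad \max_k\pi_k(T_\delta)\to1 .
\]
W.h.p.\ the maximizing neuron has $|a_k|$ and $|w_k|$ between two constant multiples of $\delta^{1/3}$. The largest weight of any other neuron is $O(\nu L)=o(1)$ in probability.
\end{theorem}

\begin{remark}
The sparse regime lies in $\{\gamma<1\}$, where \cite[Theorem 1]{chen} asserts that $\sup_t\mathrm{RD}\to0$. That assertion needs a further hypothesis on the data. Take $\sigma(z)=2z/(1+e^{-z})$, inputs $(1,0),(0,1),(-1,-1)$, labels $1,1,1$, and $\nu=1$, $\eps=m^{-3/4}$. The hypotheses of that theorem hold. But $\bar y=y$ and $Q$ has eigenvalues $1$ and $1/3$, so Theorem~\ref{thm:coll} gives $\mathrm{RD}=m^{1/4+o(1)}$, with $m^{1/2+o(1)}$ neurons in the condensate. The step that fails is the eigenvalue bound in \cite[Appendix B.1]{chen}. As $\eps\to0$, the Gram matrices there tend to $XX^\T$, which is singular for $n>d$.
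\end{remark}

\subsection{Regime Characterization at the End of Training}

\begin{assumption}\label{as:orth}
The inputs are the standard basis of $\R^d$, with $n=d\ge2$, and $y_1>y_2\ge\dots\ge y_n>0$. The activation $\sigma\in C^3(\R)$ is even and unbounded, with $\sigma(0)=0$, $\sigma''(0)=2$ and $\sigma'>0$ on $(0,\infty)$.
\end{assumption}

Both $x\tanh x$ and $x^2$ qualify, and Assumptions~\ref{as:act}(A) and~\ref{as:gap} follow. Let $\Psi(z):=2\int_0^z\sigma/\sigma'$. The equations
\begin{equation}\label{eq:one}
\bar a\,\sigma(\bar w_i)=y_i\quad(1\le i\le n),\qquad \bar a^2=\sum_i\Psi(\bar w_i)
\end{equation}
have a unique positive solution, because $\sum_i\Psi(\sigma^{-1}(y_i/\bar a))$ decreases to zero as $\bar a$ increases. We write $x^{(i)}$ for the coordinates of a test input.

\begin{theorem}[Learned function]\label{thm:end}
Under Assumption~\ref{as:orth}, in each of the three regimes, w.h.p.\ $\theta(t)$ converges to a point $\theta(\infty)$ of zero risk. The function $f_{\theta(\infty)}$ converges in law, locally uniformly, to the following function $f$.
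\begin{itemize}
\item[\rm(i)] In the sparse regime, $f(x)=\sum_iy_i(x^{(i)})^2$.
\item[\rm(ii)] In the frozen regime, with $G_k\sim\mathcal N(0,\Id)$ independent of each other and of $(\Gamma_k)$,
\[
f(x)=\sum_{i,j}\sqrt{y_iy_j}\,\frac{\Xi_{ij}}{\sqrt{\Xi_{ii}\Xi_{jj}}}\,x^{(i)}x^{(j)},\qquad \Xi:=\sum_{k\ge1}\Gamma_k^{-\chi/2}G_kG_k^\T .
\]
\item[\rm(iii)] In the solitary regime, $f(x)=\bar a\,\sigma\big(\sum_i\pm\bar w_ix^{(i)}\big)$, with independent uniform signs.
\end{itemize}
At $t=\infty$, $\size_\vartheta$ is $m^{2-\chi+o(1)}$ in probability in {\rm(i)}, is tight in {\rm(ii)}, and equals $1$ w.h.p.\ in {\rm(iii)}.
\end{theorem}

The matrix $\Xi$ is almost surely positive definite, and $\Xi_{12}$ is symmetric in law and almost surely nonzero. So the predictor in (ii) has full rank and is not deterministic. For example, take $\nu=1$. The limiting predictor is deterministic for $1/2<\gamma_2<1$ and random for $\gamma_2>1$.

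\section{Technique Overview}\label{sec:tech}

This section is informal. On the plateau, with the output weights held fixed, the flow is close to $dw_k/dt=a_kQw_k$. Write $E_k=a_k(0)/\nu$ and $2\lambda\nu t=bL$. Up to logarithmic factors,
\[
\sum_k|a_k||w_k|^2\approx\nu\eps^2\sum_ke^{bLE_k}\approx m^{F(b)-\chi},\qquad
\max_k\frac{|w_k|}{\nu}\approx m^{b+\gamma'} .
\]
The sum is the partition function of the random energy model. Its inverse temperature $b$ increases linearly with time. For $b<1$ it is dominated by the $m^{1-b^2}$ neurons with $E_k\approx bL$, and for $b>1$ by the few largest $E_k$.

Two events can end this stage. At $b=\beta$, the nonlinear part of the output reaches order one. At $b=-\gamma'$, the largest input weight catches up with its output weight. The two then amplify each other, and that neuron blows up before its nearest competitor. Which event comes first is decided by the sign of $\chi-F(-\gamma')$, and this gives the parabola.

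Three points need care. First, in case (B) the linear residual acts on every neuron, and a bound by absolute values makes its effect as large as the initial condition. We use a cancellation at early times and a Volterra inequality afterwards (Appendix~\ref{app:apriori}). Second, the residual changes by order one during the descent. The shares survive because all relevant neurons have nearly the same output weight, hence nearly the same propagator (Appendix~\ref{app:coll}). Third, in the solitary regime the leading neurons differ only by constant factors. We separate them using an explicit blow-up profile (Appendix~\ref{app:sol}).

\section{Conclusions}\label{sec:concl}

When the quadratic term drives condensation and $\gamma'<0$, the size of the condensate is governed by the free energy $F$ of the random energy model. This produces three regimes and a curved boundary. For orthonormal inputs, the regimes learn different functions.

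We have not treated the curve $\chi=\min\{2,1+\gamma'^2\}$ itself, nor the complement of \eqref{eq:region}. For general data our theorems cover only the first descent below $\bar R$, and later descents remain open. The data are fixed as $m\to\infty$. Some of our error terms decay only logarithmically in $m$, so the transitions may be broad at practical widths.

\appendix

\section{Estimates on the Initialization}\label{app:init}

We use the normalized variables $\alpha_k=a_k/\nu$, $u_k=w_k/\eps$ and $\tau=\nu t$. A prime on a function of time denotes $d/d\tau$. Put
\[
E_k=\alpha_k(0),\qquad g_k=u_k(0),\qquad \rho_k=1+|g_k|,\qquad \xi_k=\langle g_k,v\rangle .
\]
A superscript $\perp$ denotes the component orthogonal to $v$. Define $e_m$ by $m\,\mathbb P(E_1>e_m)=1$, so that $e_m\le L$ and $e_m\sim L$.

\subsection{The random energy model}

\begin{lemma}\label{lem:rem}
Let $b_m\to b>0$ be deterministic. Let $\varphi$ be a continuous, possibly vector-valued function of polynomial growth.
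\begin{itemize}
\item[\rm(a)] W.h.p., $\max_k|E_k|\le L$, $\max_k\rho_k\le2L$ and $\sum_ke^{b_mL|E_k|}\le m^{F(b)+o(1)}$.
\item[\rm(b)] Let $b<1$, $\mu_k=m^{-1-b_m^2}e^{b_mLE_k}$ and $\cA=\{k:|E_k-b_mL|\le\sqrt L\}$. Then $\sum_k\mu_k\varphi(g_k)\to\mathbb E\varphi(g_1)$ in probability. Also $\max_{\cA}\mu_k\le m^{b^2-1+o(1)}$, and w.h.p.\ $\#\cA\le m^{1-b^2+o(1)}$.
\item[\rm(c)] Let $b>1$, $\mu_k=e^{b_mL(E_k-e_m)}$ and $\cA=\{k:|E_k-e_m|\le1\}$. Ordered by decreasing $E_k$, the sequence $(\mu_k\varphi(g_k))$ converges in law in $\ell^1$ to $(\Gamma_k^{-b}\varphi(G_k))$.
\end{itemize}
In both {\rm(b)} and {\rm(c)}, $\sum_{k\notin\cA}\mu_k|\varphi(g_k)|\to0$ in probability.
\end{lemma}

\begin{proof}
(a) The maxima are controlled by union bounds. For $b\le1$, apply Markov's inequality and $\mathbb Ee^{b_mL|E_1|}\le2m^{b_m^2}$. For $b>1$, use $\sum_ke^{b_mL|E_k|}\le(\sum_ke^{L|E_k|})^{b_m}$.

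(b) The weight $m\mu_1$ tilts the law of $E_1$ to $\mathcal N(b_mL,1)$. Hence the sum of absolute values outside $\cA$ has mean $o(1)$, and the sum over $\cA$ has mean $\mathbb E\varphi(g_1)+o(1)$. The bound on $\max_\cA\mu_k$ is immediate, and it bounds the variance of the sum over $\cA$ by $m^{b^2-1+o(1)}$. Markov's inequality bounds $\#\cA$.

(c) Put $X_k=L(E_k-e_m)$. Mills' ratio gives $m\mathbb P(X_1>x)\to e^{-x}$. So any fixed number of the largest $e^{X_k}$, with their independent marks $g_k$, converge in law to the first pairs $(1/\Gamma_k,G_k)$. For $x\le0$, $m$ times the density of $X_1$ is at most $Ce^{-xe_m/L}\le Ce^{-x}$. Therefore
\[
\mathbb E\sum_k\mu_k|\varphi(g_k)|\mathbf 1_{X_k<-K}\le Ce^{-(b_m-1)K}\qquad(K\ge0).
\]
This gives convergence in $\ell^1$. Taking $K=L$, and noting that $\max_kX_k\le L$ w.h.p., gives the last claim.
\end{proof}

\subsection{Reference time and envelopes}

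From now on $b:=\min\{\beta,-\gamma'\}$. Define $\tau_0>0$, in the sparse, frozen and solitary regimes respectively, by
\begin{equation}\label{eq:tau0}
\nu\eps^2\ell\,m\,e^{2\lambda^2\tau_0^2}=1,\qquad
\nu\eps^2\ell\,e^{2\lambda e_m\tau_0}=1,\qquad
\eps\,e^{\lambda e_m\tau_0}=\nu L .
\end{equation}
In every case $b_m:=2\lambda\tau_0/L\to b$. Set $t_m=\tau_0/\nu$. Let $\cA$ be the set in Lemma~\ref{lem:rem}(b) in the sparse regime, and the set in Lemma~\ref{lem:rem}(c) otherwise. Then $E_k/\ell\to1$ uniformly on $\cA$. In the sparse and frozen regimes, the weights of that lemma are $\mu_k=\nu\eps^2\ell\,e^{2\lambda E_k\tau_0}$. We put
\begin{equation}\label{eq:Z}
\mathbf Z:=\sum_k\mu_kg_kg_k^\T,\qquad Z_m:=v^\T\mathbf Zv,\qquad q_k:=\xi_k\sqrt{\mu_k/Z_m}.
\end{equation}
The matrix $\mathbf Z$ converges in law to $\Id$ in the sparse regime, and to $\Xi$ in the frozen regime.

\medskip\noindent\textbf{Convention.} We fix an arbitrarily small failure probability and argue deterministically on the remaining event. On it, the tight functions of the initial data that we use are bounded, and those with positive limits are bounded below. Those tending to zero in probability are $o(1)$. The event also includes Lemma~\ref{lem:rem}(a) and the following elementary facts, which hold w.h.p.:
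\begin{gather*}
\#\{k:1\le|E_k|\le2\}\ge\frac m4,\qquad \Big|\frac1m\sum_kE_k^2g_k\Big|\le m^{-1/3},\qquad \frac1m\sum_k(1+|E_k|)^3\rho_k\le C,\\
\min_{k,i}|g_{ki}|\ge m^{-2},\qquad \max_i|f_{\theta(0)}(x_i)|\le L^2\sqrt m\,\nu\eps .
\end{gather*}
We fix $\bar s\ge1$ and put $\bar\tau=\tau_0+\bar s/\ell$. Constants $c,C>0$ may depend on these choices, but not on $m$ or $k$. All $o(1)$ terms are uniform in $k$, and $m$ is taken large last.

\medskip
The function $F$ is convex and is not affine on $[0,b]$. We may therefore choose
\begin{equation}\label{eq:eta}
\frac{F(b/2)-1}{b}<\eta_0<\eta_1<\eta_2<\frac{F(b)-1}{2b}<\min\{b,1\}.
\end{equation}
Let $\lambda_k=\lambda E_k$ if $E_k\ge0$, and $\lambda_k=\lambda'|E_k|$ otherwise. Then $E_kQ\preceq\lambda_k\Id$. Define
\begin{gather*}
B_k(\tau):=\rho_k\exp\big(\tau\max\{\lambda_k,\lambda\eta_2L\}\big),\qquad V_k:=\frac{\eps B_k}{\nu L},\\
V:=\max_kV_k,\qquad W:=\eps\max_kB_k,\qquad N:=\nu\eps^2L\sum_kB_k^2 .
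\end{gather*}
Each of these functions $\Phi$, and each of their squares, satisfies
\begin{equation}\label{eq:growth}
cL\le(\log\Phi)'\le CL,\qquad\text{and hence}\qquad L\int_0^\tau\Phi\le C\Phi(\tau).
\end{equation}

\begin{lemma}\label{lem:env}
The following hold on $[0,\bar\tau]$.
\begin{itemize}
\item[\rm(a)] $N,V\le C$, $W=o(1)$ and $\sum_kB_k^2\le m^{F(b)+o(1)}$. If $E_k\le L/2$, then $V_k\le m^{-c}$. If $\tau\le1$, then $N+V+W\le m^{-c}$.
\item[\rm(b)] In the sparse and frozen regimes, $LV=o(1)$, and the indices outside $\cA$ contribute $o(1)$ to $N$.
\item[\rm(c)] In the solitary regime, $N+W\le m^{-c}$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:growth} and $\tau_0\asymp L$, it suffices to consider $\tau=\tau_0$. We have
\[
B_k^2\le\rho_k^2\big(e^{2\lambda E_k\tau_0}+e^{2\lambda'|E_k|\tau_0}+e^{2\lambda\eta_2L\tau_0}\big).
\]
By Lemma~\ref{lem:rem}(a) and \eqref{eq:eta}, the first terms sum to at most $m^{F(b)+o(1)}$, and the others to at most $m^{F(b)-c}$. In the solitary regime $\chi>F(b)$, so $N\le m^{-c}$. In the other regimes $\chi=F(b)$, and Lemma~\ref{lem:rem}(b,c) gives the claims about $N$.

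Next, $(\eps/\nu)e^{\lambda L\tau_0}=m^{b+\gamma'+o(1)}$ and $b\le-\gamma'$. So $V_k\le m^{-c}$ whenever the growth rate of $B_k$ is at most a fixed fraction, less than one, of $\lambda L$. This covers $E_k\le L/2$. In the sparse regime $b<-\gamma'$, so $V\le m^{-c}$. In the frozen regime $\nu\ge1$, and $\nu LW^2\le N$ gives $(LV)^2\le N/(\nu^3L)=o(1)$. In the solitary regime,
\[
V_k^2\le\rho_k^2e^{b_mL(E_k-e_m)}+m^{-c}.
\]
The maximum of the right side is tight, by Lemma~\ref{lem:rem}(c) applied to the $j$-th powers of its first term, where $jb>1$. Finally, $W^3\le NV$ in all regimes.
\end{proof}

\section{A Priori Estimates on the Dynamics}\label{app:apriori}

Let $r=(y_i-f_\theta(x_i))_i$, $\bar r=(\Id-P)r$ and $\zeta=|Pr|/\eps$. In both cases of Assumption~\ref{as:act} we have $\sigma'(0)(\Id-P)X=0$. So, as long as all $|w_k|\le1$, Taylor's formula gives
\begin{align}
u_k'&=\alpha_k\big[\cQ(\bar r)u_k+O(|\bar r|\eps|u_k|^2+\zeta)\big],\label{eq:u}\\
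\alpha_k'&=\frac{\eps^2}{\nu^2}\Big[\tfrac12u_k^\T\cQ(\bar r)u_k+O(|\bar r|\eps|u_k|^3+\zeta|u_k|)\Big],\label{eq:a}\\
\bar r&=\bar y-\frac{\sigma''(0)}2(\Id-P)\sum_ka_k(Xw_k)^2+O\Big(\sum_k|a_k||w_k|^3\Big).\label{eq:r}
\end{align}
The residual satisfies $dr/dt=-\mathbf Gr/n$, where
\[
\mathbf G=\sum_k\big[\sigma(Xw_k)\sigma(Xw_k)^\T+a_k^2\Sigma_kXX^\T\Sigma_k\big],\qquad \Sigma_k=\operatorname{diag}\sigma'(Xw_k).
\]
Consider case (B), and suppose that at least $m/4$ neurons have $|a_k|\ge\nu/2$ and $w_k=o(1)$. For these neurons $|X^\T\Sigma_kz|\ge c|z|$ on the range of $X$, so $P\mathbf GP\succeq cm\nu^2P$. For all neurons,
\[
\sigma(Xw_k)^\T\bar r=O(|\bar r||w_k|^2),\qquad X^\T\Sigma_k\bar r=n\cQ(\bar r)w_k+O(|\bar r||w_k|^2),
\]
and $\Sigma_k=\sigma'(0)\Id+O(|w_k|)$. Inserting these in $P\mathbf G\bar r$ yields
\begin{equation}\label{eq:Pr}
\frac{d}{dt}|Pr|\le-cm\nu^2|Pr|+C|\bar r|\Big(\Big|\sum_ka_k^2w_k\Big|+\sum_k\big(a_k^2|w_k|^2+|w_k|^3\big)\Big).
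\end{equation}

\begin{proposition}\label{prop:apriori}
Fix $M\ge2$. Suppose that on an interval $[0,\tau_*]\subset[0,\bar\tau]$,
\begin{equation}\label{eq:H}
|u_k|\le MB_k,\qquad|\alpha_k-E_k|\le MLV_k\qquad\text{for all }k .
\end{equation}
Then on this interval $|\bar r-\bar y|\le C_MN$ and $|\bar r|\le|\bar y|+1$. For $1\le\tau\le\tau_*$ we have $|r|\le|\bar y|+1$ and $|Pr|\le C_MW/L$. Finally, for all $k$,
\begin{equation}\label{eq:zeta}
L\int_0^{\tau_*}\frac{\zeta}{B_k}\,d\tau\le\frac{C_M}L .
\end{equation}
\end{proposition}

\begin{proof}
Constants in this proof may depend on $M$. Put $D=N+V+W+m^{-c}$. By Lemma~\ref{lem:env}(a), treating $E_k\le L/2$ and $E_k>L/2$ separately,
\begin{equation}\label{eq:LV}
LV_k\le C(1+|E_k|)D .
\end{equation}
Hence $|\alpha_k|\le C(1+|E_k|)\le CL$ and $|w_k|\le MW=o(1)$. Equation \eqref{eq:r} now gives $|\bar r-\bar y|\le CN$.

We next bound $\zeta$, which vanishes in case (A). In case (B), the neurons with $1\le|E_k|\le2$ have $\alpha_k=E_k+o(1)$, so \eqref{eq:Pr} applies. It gives
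\begin{equation}\label{eq:zH}
\zeta(\tau)\le\zeta_0(\tau)+C\sup_{[0,\tau]}H,\qquad \zeta_0(\tau):=\zeta(0)e^{-cm\nu\tau},
\end{equation}
where
\[
H:=\Big|\frac1m\sum_k\alpha_k^2u_k\Big|+\frac1m\sum_k\Big(\eps\alpha_k^2|u_k|^2+\frac{\eps^2}{\nu^2}|u_k|^3\Big).
\]
Since $\gamma<1$, we have $\int_0^\infty\zeta_0\le C(1+L^2\sqrt m\nu\eps)/(m\nu\eps)\le m^{-c}$. Since also $\gamma'<0$, we have $\gamma_1<1/2$, and so $\zeta_0\le m^{-c}$ for $\tau\ge1$.

By \eqref{eq:u},
\[
|u_k'-E_kQu_k|\le CL(N+V+W)|u_k|+C(1+|E_k|)\zeta .
\]
Let $I_k(\tau)=(1+|E_k|)\int_0^\tau e^{\lambda_k(\tau-\tau')}\zeta(\tau')\,d\tau'$. Gr\"onwall's inequality, Duhamel's formula and \eqref{eq:growth} give
\[
|u_k|\le C(\rho_ke^{\lambda_k\tau}+I_k),\qquad
|u_k-g_k|\le C(|E_k|\tau+D)\rho_ke^{\lambda_k\tau}+CI_k .
\]
Write $\alpha_k^2u_k=E_k^2g_k+E_k^2(u_k-g_k)+(\alpha_k^2-E_k^2)u_k$. By \eqref{eq:LV}, the last term is at most $CD(1+|E_k|)^2|u_k|$ in norm. The same bound holds for the $k$-th term of the second sum in $H$. Consequently
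\begin{equation}\label{eq:volterra}
H(\tau)\le m^{-1/3}+C(\tau+D)K(\tau)+C\int_0^\tau K(\tau-\tau')\zeta(\tau')\,d\tau',
\end{equation}
where $K(\tau):=\frac1m\sum_k(1+|E_k|)^3\rho_ke^{\lambda_k\tau}$.

We have $K(0)\le C$. By Lemma~\ref{lem:rem}(a) and \eqref{eq:eta},
\[
K(\bar\tau)\le m^{F(b/2)-1+o(1)}\le e^{\lambda\eta_0L\bar\tau}.
\]
Since $\log K$ is convex, $K(\tau)\le Ce^{\lambda\eta_0L\tau}$ on $[0,\bar\tau]$. Also $(\tau+D)e^{-\lambda(\eta_1-\eta_0)L\tau}\le C/L$, because $D\le m^{-c}$ on $[0,1]$ and $D\le C$ throughout. Let $\bar H=\sup_{[0,\tau_*]}e^{-\lambda\eta_1L\tau}H(\tau)$. Inserting \eqref{eq:zH} in \eqref{eq:volterra} gives $\bar H\le C(1+\bar H)/L$. Thus $\bar H\le C/L$, and
\[
\zeta\le\zeta_0+\frac CLe^{\lambda\eta_1L\tau}.
\]
As $B_k\ge e^{\lambda\eta_2L\tau}$, this proves \eqref{eq:zeta} and the bound on $|Pr|$.

Finally, $\bar r=\bar y+o(1)$ for $\tau\le1$, and $Pr=o(1)$ at $\tau=1$. Since $|r|$ is nonincreasing, the bounds by $|\bar y|+1$ follow.
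\end{proof}

\section{Sparse and Frozen Regimes}\label{app:coll}

Define the matrix $\cB(\omega):=-\frac{\sigma''(0)}2\cQ\big((\Id-P)(X\omega)^2\big)$. It is quadratic in $\omega$, and $-\nabla\cR(\omega)=(Q+\cB(\omega))\omega$.

\begin{lemma}\label{lem:omega}
Problem \eqref{eq:omega} has a unique solution. It never vanishes, and $\cR(\omega(s))$ decreases strictly from its limit $\bar R$ at $s=-\infty$.
\end{lemma}

\begin{proof}
For $\psi=e^{-\lambda s}\omega$, the problem is equivalent to
\[
\psi(s)=v+\int_{-\infty}^se^{(s-s')(Q-\lambda)}e^{2\lambda s'}\cB(\psi(s'))\psi(s')\,ds',
\]
with $\psi$ bounded near $-\infty$. Since $Q-\lambda\preceq0$, the right side is a contraction on $\{\sup|\psi|\le2\}$ over a sufficiently negative half-line. The solution extends to $\R$, being a gradient flow of a nonnegative function. It is not constant, so it never meets a critical point of $\cR$.
\end{proof}

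\begin{proof}[Proof of Theorem~\ref{thm:coll}]
\emph{Step 1: \eqref{eq:H} holds on $[0,\bar\tau]$ for some $M$.}
Work on the maximal interval where \eqref{eq:H} holds. In this step, constants without a subscript do not depend on $M$. Since $LV=o(1)$, we have $\alpha_k=E_k+o(1)$. By \eqref{eq:u}, \eqref{eq:growth} and Proposition~\ref{prop:apriori},
\begin{equation}\label{eq:err}
u_k'=E_k(Q+\Delta)u_k+\mathrm{err}_k,\qquad \int\frac{|\mathrm{err}_k|}{B_k}\,d\tau\le C_M\Big(V+W+\frac1L\Big)=o(1),
\end{equation}
where $\Delta:=\cQ(\bar r)-Q$. Let $\kappa=\max_k|u_k|/B_k$. By \eqref{eq:r} and $|\bar r|\le|\bar y|+1$, we have $|\Delta|\le C\min\{1,\kappa^2N\}$.

Put $\Theta(\tau)=L\int_0^\tau|\Delta|$. Gr\"onwall's inequality in \eqref{eq:err} gives $\kappa\le2e^\Theta$. Hence $\Theta'\le CLNe^{2\Theta}$, and $1-e^{-2\Theta}\le C'N$ by \eqref{eq:growth}. So $\Theta\le1$ as long as $C'N\le1/2$. By \eqref{eq:growth} and $N(\bar\tau)\le C$, the rest of $[0,\bar\tau]$ has length at most $C/L$, and on it $\Theta'\le CL$. Therefore $\kappa\le C''$, independently of $M$.

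By \eqref{eq:a}, $|\alpha_k'|\le C_ML^2V_k^2(1+\zeta/B_k)$. Integrating gives $|\alpha_k-E_k|\le C_MLV_k^2=o(LV_k)$. Any $M>\max\{2,C''\}$ makes both inequalities in \eqref{eq:H} strict, and the step follows by continuity.

\medskip\noindent\emph{Step 2: the neurons in $\cA$ share one profile.}
Use the time $s=\ell(\tau-\tau_0)\in[s_0,\bar s]$, where $s_0=-\ell\tau_0\to-\infty$. A dot denotes $d/ds$. By Step 1 and \eqref{eq:growth}, $|\Delta|\le Ce^{cs}$. Let $\psi$ solve
\[
\dot\psi=(Q-\lambda+\Delta)\psi,\qquad\psi(s_0)=v .
\]
Then $|\psi|\le C$. Duhamel's formula gives $|\psi^\perp|\le Ce^{cs}$, and so $|\dot\psi|\le Ce^{cs}$.

For $k\in\cA$, \eqref{eq:eta} shows that $B_k=\rho_ke^{\lambda E_k\tau}$. The function
\[
\phi_k:=e^{-\lambda E_k\tau}u_k-\xi_k\psi-e^{\tau E_k(Q-\lambda)}g_k^\perp
\]
vanishes at $s_0$ and satisfies
\[
\dot\phi_k=\frac{E_k}\ell(Q-\lambda+\Delta)\phi_k+\Big(\frac{E_k}\ell-1\Big)\xi_k\dot\psi+\frac{E_k}\ell\Delta\,e^{\tau E_k(Q-\lambda)}g_k^\perp+\frac{\rho_k\,\mathrm{err}_k}{\ell B_k}.
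\]
The homogeneous equation has a bounded propagator. Each of the three forcing terms has integral $o(\rho_k)$ in norm. For the first, this holds because $E_k/\ell\to1$. For the second, the spectral gap gives $|e^{\tau E_k(Q-\lambda)}g_k^\perp|\le\rho_ke^{-c(s-s_0)}$. For the third, use \eqref{eq:err}. Hence $\phi_k=o(\rho_k)$, and on compact sets of $s$,
\[
\sqrt{\nu\ell}\,w_k=\sqrt{\mu_k}\,\big(\xi_ke^{\lambda s}\psi+o(\rho_k)\big),\qquad a_k=(1+o(1))\nu\ell\qquad(k\in\cA).
\]
Put $\omega_m=\sqrt{Z_m}\,e^{\lambda s}\psi$. We have $\sum_k\mu_k\rho_k^2\le C$, and the indices outside $\cA$ are negligible by Lemmas~\ref{lem:rem} and~\ref{lem:env}(b). It follows that
\begin{equation}\label{eq:profile}
\sum_k|\sqrt{\nu\ell}\,w_k-q_k\omega_m|^2=o(1),\qquad \sum_k\big|a_kw_kw_k^\T-q_k^2\,\omega_m\omega_m^\T\big|=o(1).
\end{equation}

\medskip\noindent\emph{Step 3: identification of the profile.}
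By \eqref{eq:r} and \eqref{eq:profile}, $\Delta=\cB(\omega_m)+o(1)$ on compact sets of $s$. Both $\Delta$ and $\cB(\omega_m)$ are $O(e^{cs})$, so $\int_{s_0}^{\bar s}|\Delta-\cB(\omega_m)|\,ds=o(1)$. Thus $\psi$ solves
\[
\dot\psi=\big(Q-\lambda+Z_me^{2\lambda s}\cB(\psi)\big)\psi
\]
up to an error of integral $o(1)$. The function $e^{-\lambda\hat s}\omega(\hat s)$ solves this equation exactly, and equals $v+o(1)$ at $s_0$. The nonlinear term has the integrable Lipschitz constant $Ce^{2\lambda s}$. Gr\"onwall's inequality therefore gives $\omega_m(s)=\omega(\hat s)+o(1)$.

Now \eqref{eq:main} follows from \eqref{eq:profile}, \eqref{eq:r}, $Pr=o(1)$ and $\omega\neq0$. The risk is monotone and $\log Z_m$ is bounded. So Lemma~\ref{lem:omega} shows that $T_\delta$ corresponds to a bounded value of $s$.

\medskip\noindent\emph{Step 4: counting.}
In the sparse regime, the set $\cA$ carries $1-o(1)$ of the mass of $(q_k^2)$. It has at most $m^{1-\beta^2+o(1)}$ elements, each of mass at most $m^{\beta^2-1+o(1)}$. Together with $\sum_k|\pi_k-q_k^2|=o(1)$ and $1-\beta^2=2-\chi$, this proves (i).

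In the frozen regime, Lemma~\ref{lem:rem}(c) shows that $(\mu_k\xi_k^2)$ converges in law in $\ell^1$ to $(\Gamma_k^{-\beta}\langle G_k,v\rangle^2)$. These points form a Poisson process, and the mean number of them above $x$ is $\mathbb E|\xi_1|^{2/\beta}x^{-1/\beta}$. So they are distributed as a constant multiple of $\{\Gamma_k^{-\beta}\}$. Since $\beta=\chi/2$, this proves (ii).
\end{proof}

\section{Solitary Regime}\label{app:sol}

\begin{proof}[Proof of Theorem~\ref{thm:sol}]
Here $b=-\gamma'$ and $\ell=L$. Also $\gamma_1>0$, because $\chi>F(b)\ge2b$. Put $A_k=a_k/(\nu L)$, $U_k=w_k/(\nu L)$ and $A_k^0=E_k/L$. A dot denotes differentiation in $s=L(\tau-\tau_0)$. Condition \eqref{eq:H} reads $|U_k|,|A_k-A_k^0|\le MV_k$. Under it, \eqref{eq:u}, \eqref{eq:a} and Proposition~\ref{prop:apriori} show that
\begin{equation}\label{eq:AU}
\dot A_k=\tfrac12U_k^\T QU_k,\qquad\dot U_k=A_kQU_k,
\end{equation}
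up to errors bounded by $C_MV_k(N+W+\zeta/B_k)$. After division by $V_k$, these errors have integral $o(1)$ in $s$.

\medskip\noindent\emph{Step 1: selection of one neuron.}
Let $Y_k=\frac{\eps}{\nu L}e^{\tau E_kQ}g_k$, so that $|Y_k|\le V_k$. Define
\[
z_k:=\frac{\langle Y_k,v\rangle^2}{8(A_k^0)^2}\,\mathbf 1_{E_k>L/2},\qquad
\tilde A_k:=A_k^0\,\frac{1+z_k}{1-z_k},\qquad \tilde U_k:=\frac{Y_k}{1-z_k}.
\]
Then $\dot z_k=2\lambda A_k^0z_k$ and $z_k\le V_k^2/2$. At $s=0$, \eqref{eq:tau0} gives $\langle Y_k,v\rangle^2=\xi_k^2e^{b_mL(E_k-e_m)}$. Apply Lemma~\ref{lem:rem}(c) to the $j$-th powers of these numbers, where $jb>1$. It shows that $z_k=o(1)$ outside $\cA$. It also shows that the two largest $z_k$ converge in law to the two largest of $\Gamma_k^{-b}\langle G_k,v\rangle^2/8$. These are almost surely finite, positive and distinct.

Let $*$ be the index of the largest $z_k$ at $s=0$. For a small constant $\varsigma\in(0,1/2]$, to be chosen in Step 2, define $s_1$ by $z_*(s_1)=1-\varsigma$. Recall that $A_k^0\to1$ on $\cA$. So we may choose $\bar s$ and $c$, independently of $\varsigma$, such that $|s_1|\le\bar s$ and $z_k(s_1)\le1-c$ for $k\ne*$.

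For $E_k>L/2$, direct differentiation gives
\[
\dot{\tilde A}_k-\tfrac12\tilde U_k^\T Q\tilde U_k=-\tfrac12(\tilde U_k^\perp)^\T Q\tilde U_k^\perp,\qquad
\dot{\tilde U}_k-\tilde A_kQ\tilde U_k=\frac{2A_k^0z_k}{1-z_k}(\lambda-Q)\tilde U_k^\perp .
\]
The spectral gap gives $|Y_k^\perp|\le m^{-c}$, so both defects are $O(m^{-c}V_k)$ for $s\le s_1$. For $E_k\le L/2$ the defect is $O(V_k^2)=O(m^{-c}V_k)$. At $\tau=0$, the pairs $(\tilde A_k,\tilde U_k)$ and $(A_k,U_k)$ also differ by $O(m^{-c}V_k)$.

Let $d_k=(|A_k-\tilde A_k|+|U_k-\tilde U_k|)/V_k$. Since $A_k^0Q\preceq(\dot V_k/V_k)\Id$, as long as \eqref{eq:H} holds we have
\[
\dot d_k\le C_{M,\varsigma}\big(V_kd_k+m^{-c}+\zeta/B_k\big).
\]
The interval has length $O(L^2)$, and $\int V_k\,ds\le C$. By \eqref{eq:zeta}, $d_k=o(1)$. Since $|\tilde U_k|+|\tilde A_k-A_k^0|\le CV_k/\varsigma$, continuity shows that \eqref{eq:H} holds up to $s_1$ for a large $M=M(\varsigma)$.

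Let $t_1$ be the time corresponding to $s_1$. Write $(a,w)=(a_*,w_*)$ and $p=\langle w,v\rangle$, with the sign of $v$ chosen so that $p(t_1)>0$. At $t_1$,
\begin{equation}\label{eq:t1}
\frac a{\nu L}=\frac{2-\varsigma}\varsigma+o(1),\qquad \frac p{\nu L}=\frac{\sqrt{8(1-\varsigma)}}\varsigma+o(1),\qquad |w^\perp|+|Pr|=o(\nu L).
\end{equation}
The other neurons $\theta_k=(a_k,w_k)$ satisfy $|\theta_k(t_1)|\le C\nu L$, with $C$ independent of $\varsigma$. Put $J^2=\sum_{k\ne*}|w_k|^2$. By Lemma~\ref{lem:env}(a), $J(t_1)\le\eps m^{F(b)/2+o(1)}$.

\medskip\noindent\emph{Step 2: growth to order one.}
In this step, constants $C$ do not depend on $\varsigma$. Let $c_0>0$ be small, depending only on the data and $\sigma$. Let $[t_1,t_2]$ be the maximal interval on which
\begin{gather}
p/2\le a\le p\le c_0,\qquad|w^\perp|\le p/10,\label{eq:cone}\\
|Pr|\le c_0p,\qquad\sum_{k\ne*}|a_k||w_k|^2\le c_0,\qquad|\theta_k(t)-\theta_k(t_1)|\le\tfrac1{10}|\theta_k(t_1)|\quad(k\ne*).\label{eq:bulk}
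\end{gather}
All these inequalities are strict at $t_1$, by \eqref{eq:t1} and Lemma~\ref{lem:env}(c). On this interval, \eqref{eq:u}--\eqref{eq:r} give
\[
\frac{da}{dt}=\tfrac12w^\T Qw+O(c_0p^2),\qquad\frac{dw}{dt}=aQw+O(c_0p^2),\qquad |w^\T Qw-\lambda p^2|\le\frac{\lambda p^2}{100}.
\]
Consider the three functions $p-a$, $a-p/2$ and $p/10-|w^\perp|$. Where they vanish, their derivatives are at least $0.49\lambda p^2$, $0.24\lambda p^2$ and $(\lambda-\lambda')p^2/20$ respectively, up to $O(c_0p^2)$. So they stay positive. Moreover $dp/dt\ge\lambda p^2/4$, which implies
\[
t_2-t_1\le\frac{C\varsigma}{\nu L},\qquad\int_{t_1}^{t_2}p^2\,dt\le C .
\]

We now improve \eqref{eq:bulk}. Equation \eqref{eq:u} gives $dJ/dt\le C\nu L(J+\sqrt m\,|Pr|)$. In case (B), the neurons with $1\le|E_k|\le2$ have $|\theta_k(t_1)|\le3\nu$, so by \eqref{eq:bulk} they keep $|a_k|\ge\nu/2$. Hence \eqref{eq:Pr} applies, and gives
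\begin{equation}\label{eq:Pr2}
\frac d{dt}|Pr|\le-cm\nu^2|Pr|+C\nu^2L^2\sqrt m\,J+Cp^3 .
\end{equation}
Integrating, we find
\[
\int_{t_1}^t|Pr|\le\frac C{m\nu^2}+\frac{CL^2}{\sqrt m}\int_{t_1}^tJ,\qquad
J(t)\le J(t_1)+\frac{CL}{\sqrt m\,\nu}+C\nu L^3\int_{t_1}^tJ .
\]
The term $CL/(\sqrt m\nu)$ is at most $\sqrt m\,\eps$, since $\gamma<1$, and it is absent in case (A). In both cases, Gr\"onwall's inequality gives $J\le\eps m^{F(b)/2+C\varsigma+o(1)}$. We have $F(b)<\chi$ and $(F(b)-1)/2<b$. So we can fix $\varsigma$ small enough that
\begin{equation}\label{eq:J}
\nu LJ^2\le m^{-c},\qquad J/\sqrt m\le\nu m^{-c}.
\end{equation}
In case (B) we have $m\nu^2\to\infty$. Since $p$ increases, \eqref{eq:t1}, \eqref{eq:Pr2} and \eqref{eq:J} give $|Pr|=o(p)$ and $\int_{t_1}^{t_2}|Pr|=o(1)$. Finally, $|d\theta_k/dt|\le C(|\theta_k|+|Pr|)|\theta_k|$. So the relative change of $\theta_k$, for $k\neq*$, is at most $C\varsigma+o(1)$. For small $\varsigma$, all inequalities in \eqref{eq:bulk} therefore stay strict, and $p(t_2)=c_0$.

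On $[t_1,t_2]$ the other neurons satisfy $\sum_{k\ne*}|a_k||w_k|^2=o(1)$. Thus
\[
\bar R-R_S=\tfrac12a\,w^\T Qw+O(p^4)+o(1).
\]
By \eqref{eq:cone}, this lies between $\lambda p^3/5-o(1)$ and $\lambda p^3+o(1)$. For $\delta<\lambda c_0^3/5$ we conclude that $T_\delta\in[t_1,t_2]$ and $p(T_\delta)\asymp\delta^{1/3}$. All claims of the theorem follow.
\end{proof}

\section{End of Training}\label{app:end}

\begin{proof}[Proof of Theorem~\ref{thm:end}]
Under Assumption~\ref{as:orth}, the flow is
\[
\frac{dw_{ki}}{dt}=\frac1nr_ia_k\sigma'(w_{ki}),\qquad\frac{da_k}{dt}=\frac1n\sum_ir_i\sigma(w_{ki}).
\]
At all times $|r|\le|y|+1$. Moreover,
\begin{equation}\label{eq:cons}
a_k^2-\sum_i\Psi(w_{ki})\ \text{ is constant},\qquad \mathbf G\succeq\operatorname{diag}\Big(\sum_ka_k^2\sigma'(w_{ki})^2\Big)_{i\le n}.
\end{equation}
If the trajectory is bounded and $|r|$ is integrable, then $\theta(t)$ converges to a point of zero risk. We verify these two properties in each regime.

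\medskip\noindent\emph{Sparse and frozen regimes.}
In this part, $B_k,V_k,V,W$ and $N$ are evaluated at $\tau_0$. Let
\[
h_i(\tau)=\frac2n\int_0^\tau r_i,\qquad s_i=\ell(h_i-\lambda\tau_0).
\]
Choose a constant $M_1>0$ with $e^{2M_1}\mathbf Z_{ii}\ge2y_i$ for all $i$. For a large constant $M_2$, consider the maximal interval on which
\begin{equation}\label{eq:boot}
-1\le h_i\le\lambda\tau_0+\frac{M_1}\ell,\qquad\int_0^\tau|r|\le M_2L,\qquad|w_{ki}|\le2\eps|g_{ki}|e^{h_iE_k}.
\end{equation}
On it, $|w_k|\le C\eps B_k=o(1)$.

If $E_k\le L/2$, then $|\alpha_k'|\le C|r|L^2V_k^2$ gives $|\alpha_k-E_k|\le m^{-c}$. If $E_k>L/2$, then \eqref{eq:cons} and $\Psi(z)=O(z^2)$ give $|\alpha_k^2-E_k^2|\le CL^2V^2=o(1)$. In both cases $\alpha_k=E_k+o(1/L)$. Therefore $\int_0^\tau\alpha_kh_i'=E_kh_i+o(1)$.

The function
\[
\Lambda(z):=z\exp\int_0^z\Big(\frac2{\sigma'(x)}-\frac1x\Big)dx=z(1+O(z))
\]
satisfies $\frac{d}{d\tau}\Lambda(w_{ki})=\alpha_kh_i'\Lambda(w_{ki})$. Hence
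\begin{equation}\label{eq:w}
w_{ki}=(1+o(1))\,\eps g_{ki}e^{h_iE_k},
\end{equation}
which improves the third condition in \eqref{eq:boot}.

For $k\in\cA$, we have $e^{sE_k/\ell}=e^s+o(1)$ uniformly in $s\le2M_1$. The other indices are negligible by Lemma~\ref{lem:env}(b). So \eqref{eq:w} gives
\begin{equation}\label{eq:moment}
\sum_ka_kw_{ki}w_{kj}=e^{s_i+s_j}\mathbf Z_{ij}+o(1),\qquad r_i=y_i-e^{2s_i}\mathbf Z_{ii}+o(1).
\end{equation}
Thus $h_i'>0$ at the lower end of the range in \eqref{eq:boot}, and $h_i'<0$ at its upper end. Neither end is reached.

Whenever $e^{2s_i}\mathbf Z_{ii}\le y_i/2$, we have $h_i'\ge y_i/(2n)$. So from a time $\tau_1\le CL$ onward, with $C$ independent of $M_2$, we have $e^{2s_i}\mathbf Z_{ii}\ge y_i/2$ for all $i$. From then on
\[
\sum_{k\in\cA}a_k^2\sigma'(w_{ki})^2=\nu\ell\big(4e^{2s_i}\mathbf Z_{ii}+o(1)\big)\ge\nu\ell\,y_i ,
\]
and \eqref{eq:cons} gives $|r|'\le-cL|r|$. Hence $\int|r|\,d\tau\le(|y|+1)(\tau_1+1)$. This improves the second condition in \eqref{eq:boot} if $M_2$ is large.

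So \eqref{eq:boot} holds for all time, and the flow converges to zero risk. At the limit, \eqref{eq:moment} gives $e^{2s_i}=y_i/\mathbf Z_{ii}+o(1)$. Since $\sum_k|a_k||w_k|^3\le CNW=o(1)$, Taylor's formula yields
\[
f_{\theta(\infty)}(x)=\sum_{i,j}\sqrt{y_iy_j}\,\frac{\mathbf Z_{ij}}{\sqrt{\mathbf Z_{ii}\mathbf Z_{jj}}}\,x^{(i)}x^{(j)}+o(1),
\]
locally uniformly in $x$. The limits of $\mathbf Z$ stated after \eqref{eq:Z} prove (i) and (ii). By \eqref{eq:w}, the final values of $|a_k||w_k|^2$ are $\mu_k\sum_iy_ig_{ki}^2/\mathbf Z_{ii}$, up to an error $o(1)$ in $\ell^1$. Lemma~\ref{lem:rem}(b,c) then gives the claims about $\size_\vartheta$, as in Step 4 of Appendix~\ref{app:coll}.

\medskip\noindent\emph{Solitary regime.}
We continue from the time $t_2$ of Appendix~\ref{app:sol}, and again write $(a,w)$ for the selected neuron. In this part $w_i$ denotes its $i$-th coordinate. On $[0,t_2]$ we have $\big|\frac d{dt}\log|w_i|\big|\le C|a|$. Also
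\[
\int_0^{t_2}|a|\,dt\le C\nu Lt_1+C\log\frac{c_0}{p(t_1)}\le C\log m .
\]
Since $|w_i(0)|\ge\eps m^{-2}$, it follows that $|w_i(t_2)|\ge m^{-C}$ for every $i$.

Consider the maximal interval on which $\int_{t_2}^t|r|\le\log^2m$. The other neurons obey $|d\theta_k/dt|\le C|r||\theta_k|^2$, and their input weights change at relative rate at most $C|r||a_k|$. Since $\nu L\log^2m\to0$, they remain $O(\nu L)$, and $J$ at most doubles. By \eqref{eq:J}, their total output is $o(1)$ locally uniformly. With \eqref{eq:cons}, this gives
\begin{equation}\label{eq:single}
r_i=y_i-a\sigma(w_i)+o(1),\qquad a^2=\sum_i\Psi(w_i)+o(1).
\end{equation}

If $a$ were small, then $w$ would be small too, contradicting $R_S\le\bar R-c$. So $a\ge c$. Since $r$ is bounded and $\sigma$ tends to infinity, $w$ is bounded, and then so is $a$. Hence there is $c_1>0$ such that $\frac d{dt}\log|w_i|\ge c$ whenever $|w_i|\le c_1$. After a further time $C\log m$, all $|w_i|$ are at least $c_1$, and they remain so. Then $\mathbf G\succeq c\,\Id$ by \eqref{eq:cons}, and so $\int_{t_2}^t|r|\le C\log m$.

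The maximal interval is therefore $[t_2,\infty)$, and the flow converges to zero risk. By \eqref{eq:single}, compactness and the uniqueness in \eqref{eq:one}, the limit satisfies $a=\bar a+o(1)$ and $|w_i|=\bar w_i+o(1)$. The share of this neuron tends to one. Each $w_i$ keeps the sign of $g_{*i}$. The index $*$ depends only on $(E_k,g_{k1}^2)_k$, so these signs are independent and uniform. This proves (iii).
\end{proof}

\end{document}
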